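# Learning in Games with Ordinal Complementarities: Diminishing Returns for One Player Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger proved that fictitious play approaches equilibrium in nondegenerate bimatrix games with ordinal complementarities if both players have diminishing marginal returns. We show that diminishing returns are needed for one player only. It is even enough that one player never has three pure best responses to the same belief. Moreover, nondegeneracy can be relaxed to strict single crossing, and along every process the distance to the set of Nash equilibria is $O(1/t)$, however ties are broken. The same one-sided condition gives the same rate in nondegenerate generalized ordinal potential games. The bound on the number of best responses is sharp: we construct a nondegenerate $3\times3$ game with ordinal complementarities in which, for suitable initial beliefs and tie-breaking, fictitious play does not approach equilibrium. All results concern discrete time and simultaneous updating.

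*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Ordinal Complementarities, Diminishing Returns, Rate of Convergence.

## 1 Introduction

Under Brown's (1951) *fictitious play* (FP), two players meet repeatedly, and each chooses a best response to the other's past frequencies of play. A game has the *fictitious play property* (FPP) if these frequencies always approach the set of Nash equilibria. Zero-sum games have this property (Robinson, 1951), as do weighted potential games (Monderer and Shapley, 1996a, 1996b) and nondegenerate $2\times m$ games (Berger, 2005). Shapley (1964) found a $3\times3$ game that lacks it.

For games with strategic complementarities, Milgrom and Roberts (1991) obtained convergence when the equilibrium is unique. Krishna (1992) allowed several equilibria, but assumed a tie-breaking rule and diminishing marginal returns for both players. The result closest to ours is Theorem 1 of Berger (2003); see also Berger (2008). It says that for nondegenerate games Krishna's tie-breaking rule is unnecessary and *ordinal* complementarities are enough. Diminishing returns are still required of both players.

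Later results that avoid diminishing returns concern other versions of the process. Berger (2007b), extending Hahn (1999), treats a continuous-time version in nondegenerate ordinal potential games. These include the nondegenerate $3\times m$ and $4\times4$ games with ordinal complementarities. Berger (2007a) treats alternating updating in the same class. Hahn (2008) announced convergence in all games with strategic complementarities, but Berger (2009) showed that the proof is flawed.

We strengthen Berger's theorem in three respects.

1. Only one player needs diminishing returns. All we use is that this player never has more than two pure best responses.
2. Nondegeneracy is relaxed to the strict single crossing property of Milgrom and Shannon (1994). This admits degenerate games with strictly increasing differences.
3. Every process approaches the equilibrium set at the rate $O(1/t)$, with a constant depending on the process. This order cannot be improved.

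Berger's companion theorem on nondegenerate generalized ordinal potential games is strengthened in the first and third respects. We also show that both results fail if both players may have three best responses.

The main difficulty is that the unrestricted player can keep jumping between distant strategies, possibly in the very rounds in which her opponent switches. Berger's analysis of cycles of unit steps is then unavailable. We instead compare her choices at selected times, which may lie far apart, and ignore her choices in between.

Section 2 fixes notation. Section 3 collects properties of FP and treats processes in which one player ends up using at most two strategies. Section 4 reduces the general case to this one and states the convergence theorems. Section 5 gives the counterexample, and Section 6 discusses the scope of the results.

## 2 Notation and Definitions

### 2.1 Fictitious Play

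Consider an $n\times m$ bimatrix game $(A,B)$. Player 1 chooses a row $i\in N=\{1,\dots,n\}$, player 2 chooses a column $j\in M=\{1,\dots,m\}$, and they receive $a_{ij}$ and $b_{ij}$. The simplices of mixed strategies are $S_n$ and $S_m$, with vertices $\mathbf e_i$ and $\mathbf e_j$. The sets of pure best responses are $BR_1(\mathbf y)$ and $BR_2(\mathbf x)$, and $E$ is the set of Nash equilibria.

**Definition 1** *An* FP process *is a sequence $f(t)=(\mathbf x(t),\mathbf y(t))$, $t=1,2,\dots$, with $f(1)\in S_n\times S_m$ and*

$$\mathbf x(t+1)=\frac{t\mathbf x(t)+\mathbf e_{i_t}}{t+1},\qquad \mathbf y(t+1)=\frac{t\mathbf y(t)+\mathbf e_{j_t}}{t+1},$$

*where $i_t\in BR_1(\mathbf y(t))$ and $j_t\in BR_2(\mathbf x(t))$. The game has the* FPP *if $\operatorname{dist}(f(t),E)\to0$ for every FP process.*

This is the process studied by Berger (2003). No tie-breaking rule is imposed.

We work with the cumulative payoffs $U(t)=tA\mathbf y(t)$ and $V(t)=tB^{\top}\mathbf x(t)$. The row $i_t$ maximizes $U_i(t)$, the column $j_t$ maximizes $V_j(t)$, and

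$$U_i(t+1)=U_i(t)+a_{ij_t},\qquad V_j(t+1)=V_j(t)+b_{i_tj}.\tag{1}$$

Given a process, we call a strategy *recurrent* if it is played infinitely often. The sets of recurrent rows and columns are $I$ and $J$. After finitely many rounds, only recurrent strategies are played. Constants in $O(\cdot)$ may depend on the game and on the process.

### 2.2 Complementarities, Potentials, and Diminishing Returns

**Definition 2** *A game has* strict ordinal complementarities *(SOC) if, whenever $i<i'$ and $j<j'$,*

$$a_{i'j}\ge a_{ij}\ \Longrightarrow\ a_{i'j'}>a_{ij'}\qquad\text{and}\qquad b_{ij'}\ge b_{ij}\ \Longrightarrow\ b_{i'j'}>b_{i'j}.$$

*It has* ordinal complementarities *(OC) if these implications hold when their premises are strict. It has* strategic complementarities *(SC) if, whenever $i<i'$ and $j<j'$,*

$$a_{i'j'}-a_{ij'}>a_{i'j}-a_{ij}\qquad\text{and}\qquad b_{i'j'}-b_{i'j}>b_{ij'}-b_{ij}.$$

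**Definition 3** *A game is* nondegenerate *if the entries in each column of $A$ are distinct, and so are the entries in each row of $B$.*

Every nondegenerate game with OC has SOC. So does every game with SC, degenerate or not. The property SOC passes to subgames. It is also preserved if the players are interchanged, or if the numberings of rows and columns are both reversed. Arguments "by symmetry" refer to this reversal.

**Definition 4** (Monderer and Shapley, 1996b) *A* generalized ordinal potential *is a function $\Phi:N\times M\to\mathbb R$ that strictly increases with every strictly profitable unilateral deviation.*

**Definition 5** *Player 1 has* diminishing marginal returns *(DMR) if $a_{i+1,j}-a_{ij}<a_{ij}-a_{i-1,j}$ for all $1<i<n$ and all $j\in M$. He has* no triple ties *if $|BR_1(\mathbf y)|\le2$ for all $\mathbf y\in S_m$. The definitions for player 2 are analogous.*

As Krishna (1992) observed, DMR exclude triple ties, since they make $i\mapsto(A\mathbf y)_i$ strictly concave. A player with only two strategies also has no triple ties. Wu et al. (2024) use the absence of triple ties for *both* players to prove convergence of continuous-time FP in $3\times3$ games.

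## 3 Some Properties of FP Processes

The first lemma is the Improvement Principle of Monderer and Sela (1997), written for an interval of arbitrary length.

**Lemma 1** *Along any FP process, for all $s<s'$,*

$$\sum_{t=s}^{s'-1}\bigl(b_{i_tj_{s'}}-b_{i_tj_s}\bigr)\ge0.\tag{2}$$

*The analogous inequality holds for player 1. In particular, for all $t$,*

$$a_{i_{t+1}j_t}\ge a_{i_tj_t}.\tag{3}$$

*Proof* By (1), the sum is the change in $V_{j_{s'}}-V_{j_s}$ between times $s$ and $s'$. This difference is nonpositive at time $s$ and nonnegative at time $s'$. The proof for player 1 is the same. □

To obtain rates we use the error bound of Hoffman (1952). If a finite system of linear inequalities is solvable, then the distance from any point to its solution set is at most a constant, depending only on the system, times the largest violation of an inequality at that point.

**Lemma 2** *Suppose that $U_i(t)-U_{i'}(t)$ is bounded for all $i,i'\in I$, and that $V_j(t)-V_{j'}(t)$ is bounded for all $j,j'\in J$. Then $\operatorname{dist}(f(t),E)=O(1/t)$.*

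*Proof* Consider the linear system consisting of $(\mathbf x,\mathbf y)\in S_n\times S_m$ and

$$\begin{aligned}
x_i&=0\quad(i\notin I), &(A\mathbf y)_{i'}&\le(A\mathbf y)_i\quad(i\in I,\ i'\in N),\\
y_j&=0\quad(j\notin J), &(B^\top\mathbf x)_{j'}&\le(B^\top\mathbf x)_j\quad(j\in J,\ j'\in M).
\end{aligned}$$

Each solution is a Nash equilibrium. Nonrecurrent strategies have weight $O(1/t)$ in $f(t)$. For large $t$, the largest entries of $U(t)$ and $V(t)$ are attained in $I$ and $J$. By hypothesis, $f(t)$ therefore violates each constraint by at most $O(1/t)$. Any limit point of $f(t)$ solves the system, so Hoffman's bound applies and gives the claim. □

Next we treat processes with at most two recurrent rows. Convergence in nondegenerate $2\times m$ games is due to Berger (2005). We need a separate argument because we allow degenerate games and want a rate.

**Lemma 3** *Suppose that $|I|=1$, or that $|I|=2$ and the subgame on $I\times J$ has SOC under some numbering of its strategies. Then $\operatorname{dist}(f(t),E)=O(1/t)$.*

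*Proof* We verify the hypothesis of Lemma 2, considering only times after the last play of a nonrecurrent strategy.

Let $|I|=1$ and $j,j'\in J$. Then $V_j(t)-V_{j'}(t)$ is affine in $t$. It is nonnegative infinitely often and nonpositive infinitely often, so it vanishes.

Now let $|I|=2$. Use the numbering in the hypothesis, with $I=\{1,2\}$. Put $d_j=a_{2j}-a_{1j}$ and $D(t)=U_2(t)-U_1(t)$, so that $D(t+1)=D(t)+d_{j_t}$. For $j<j'$ in $J$, SOC gives

$$d_j\ge0\ \Rightarrow\ d_{j'}>0,\qquad d_{j'}\le0\ \Rightarrow\ d_j<0.\tag{4}$$

*Step 1: Player 2 moves in the direction of the current row.* For $j<j'$ in $J$ we claim that

$$b_{1j'}<b_{1j}\qquad\text{and}\qquad b_{2j'}>b_{2j}.\tag{5}$$

If $b_{1j'}\ge b_{1j}$, then SOC gives $b_{2j'}>b_{2j}$. Since row 2 is recurrent, $V_{j'}(t)-V_j(t)\to\infty$, contrary to $j\in J$. The second inequality follows by symmetry. By (2) with $s'=s+1$, it follows that $i_t=1$ implies $j_{t+1}\le j_t$, and that $i_t=2$ implies $j_{t+1}\ge j_t$.

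*Step 2: $D$ is bounded.* Suppose that at some time

$$i_t=1,\qquad d_{j_t}\le0,\qquad D(t+1)<0.\tag{6}$$

Then $i_{t+1}=1$. Step 1 and (4) give $d_{j_{t+1}}\le0$, and hence $D(t+2)<0$. So (6) holds at all later times. This is impossible because row 2 is recurrent.

Condition (6) would follow from $D(t)<0$ and $d_{j_t}\le0$. It would also follow from $i_t=1$ and $d_{j_t}<0$. Excluding these cases and their symmetric counterparts, we get

$$D(t)<0\ \Rightarrow\ d_{j_t}>0,\qquad D(t)>0\ \Rightarrow\ d_{j_t}<0,\tag{7}$$

$$d_{j_t}<0\ \Rightarrow\ i_t=2,\qquad d_{j_t}>0\ \Rightarrow\ i_t=1.\tag{8}$$

The increments of $D$ are bounded, so (7) shows that $D$ is bounded.

*Step 3: The differences $V_j-V_{j'}$ are bounded for $j,j'\in J$.* If $D(t)=0$ for all large $t$, then $d_j=0$ for all $j\in J$. By (4), $J$ is a singleton and we are done.

Otherwise we may assume, by symmetry, that $D(t)>0$ infinitely often. Since row 1 is recurrent, there are infinitely many $t$ with $D(t)\le0<D(t+1)$. At these times $d_{j_t}>0>d_{j_{t+1}}$, the second inequality coming from (7). Hence there are columns $l,h\in J$ with $d_l<0<d_h$, and an infinite set $\mathcal T$ of times at which $j_t=h$ and $j_{t+1}=l$. By (4), $l<h$.

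By (5) there is $p\in(0,1)$ such that the numbers $v_j=(1-p)b_{1j}+pb_{2j}$ satisfy $v_l=v_h$. Also by (5), $\sigma_j=b_{2j}-b_{1j}$ is strictly increasing on $J$. With $z(t)=t\,(x_2(t)-p)$ we have

$$V_j(t)=tv_j+\sigma_jz(t)+O(1)\qquad(j\in J).\tag{9}$$

For $t\in\mathcal T$, the difference $V_h-V_l$ is nonnegative at $t$ and nonpositive at $t+1$. It is therefore bounded on $\mathcal T$, and by (9) so is $z$. Column $h$ is a best response at all times in $\mathcal T$, so (9) yields $v_j\le v_h=v_l$ for all $j\in J$.

It now follows from (9) that there is a constant $C>0$ with the following two properties.

- If $z(t)>C$, then $V_h(t)>V_j(t)$ for all $j<h$ in $J$, so $j_t\ge h$. By (4) and (8), $i_t=1$, and thus $z(t+1)=z(t)-p$.
- If $z(t)<-C$, then $V_l(t)>V_j(t)$ for all $j>l$ in $J$, so $j_t\le l$. By (4) and (8), $i_t=2$, and thus $z(t+1)=z(t)+1-p$.

Hence $z$ is bounded, and $V_j(t)=tv_j+O(1)$ on $J$. Every $j\in J$ is a best response infinitely often, so all these $v_j$ are equal. □

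## 4 Fictitious Play When One Player Has No Triple Ties

We may assume that the player without triple ties is player 1. Call two distinct rows *neighbors* if both are best responses to some $\mathbf y\in S_m$.

**Lemma 4** *Suppose that player 1 has no triple ties, and let $c$ be a row.*

*(i) For each column $j$, at most one neighbor $i$ of $c$ satisfies $a_{ij}\ge a_{cj}$.*

*(ii) If the game has SOC, then $c$ has at most one higher and at most one lower neighbor.*

*Proof* (i) Suppose that two distinct neighbors $i,i'$ satisfy the inequality. Let

$$H=\{\mathbf y\in S_m:(A\mathbf y)_{i'}=(A\mathbf y)_c\},\qquad H_0=\{\mathbf y\in H:c\in BR_1(\mathbf y)\}.$$

The set $H_0$ is closed, and it is nonempty because $i'$ and $c$ are neighbors. At a point of $H_0$, all rows other than $c$ and $i'$ are strictly worse than $c$. So $H_0$ is also relatively open in $H$. Since $H$ is convex, $H_0=H$.

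Choose $\mathbf y^0$ with $BR_1(\mathbf y^0)=\{c,i\}$. Row $i$ is at least as good as $c$ on the whole segment from $\mathbf y^0$ to $\mathbf e_j$. Row $i'$ is worse than $c$ at $\mathbf y^0$ and at least as good at $\mathbf e_j$, so the segment meets $H$. At such a point $c$, $i$ and $i'$ are all best responses, a contradiction.

(ii) A neighbor of $c$ ties with $c$ against some mixed strategy, so it is at least as good as $c$ against some column. By SOC, a higher neighbor is then at least as good as $c$ against column $m$. Likewise, a lower neighbor is at least as good as $c$ against column 1. Now apply (i). □

The next lemma is the compactness argument of Berger (2003, Lemma 5).

**Lemma 5** *Along any FP process, for all large $t$, the rows $i_t$ and $i_{t+1}$ are equal or are neighbors.*

*Proof* Suppose that $(i_t,i_{t+1})=(i,i')$ infinitely often, with $i\ne i'$. Let $\hat{\mathbf y}$ be a limit point of $\mathbf y(t)$ along these times. Since $\mathbf y(t+1)-\mathbf y(t)\to0$, both $i$ and $i'$ are best responses to $\hat{\mathbf y}$. As there are finitely many pairs of rows, the claim follows. □

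We come to the central step. If three rows were recurrent, player 1 would have to leave a middle row upwards and downwards again and again. We show that each such reversal raises player 2's payoff in the middle row.

**Lemma 6** *If the game has SOC and player 1 has no triple ties, then $|I|\le2$ for every FP process.*

*Proof* Consider only times so large that all rows played are recurrent and Lemma 5 applies. Then $I$ is connected under the neighbor relation. Take a path of neighbors in $I$, without repetitions, from $\min I$ to $\max I$. By Lemma 4(ii) it is increasing, and none of its rows has a further neighbor in $I$. So it exhausts $I$, and player 1 switches only between consecutive elements of $I$.

Suppose that $I$ has three consecutive elements $c^-<c<c^+$. Call $t$ an *up time* if $(i_t,i_{t+1})=(c,c^+)$, and a *down time* if $(i_t,i_{t+1})=(c,c^-)$. There are infinitely many times of each kind.

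Let $u$ be an up time and $s$ a down time. By (3), $a_{c^+j_u}\ge a_{cj_u}$ and $a_{c^-j_s}\ge a_{cj_s}$. The latter inequality and Lemma 4(i) give $a_{c^+j_s}<a_{cj_s}$. Hence SOC implies

$$j_s<j_u.\tag{10}$$

Fix an up time $u_1$. Recursively, let $s_k$ be the first down time after $u_k$, and let $u_{k+1}$ be the first up time after $s_k$.

All rows played at times $u_k\le t<s_k$ are at least $c$, and one of them is $c^+$. Suppose that $b_{cj_{u_k}}\ge b_{cj_{s_k}}$. By (10) and SOC, $b_{ij_{u_k}}>b_{ij_{s_k}}$ for all $i>c$. The sum in (2) from $u_k$ to $s_k-1$ is then negative, which is impossible. Therefore

$$b_{cj_{u_k}}<b_{cj_{s_k}}.$$

Similarly, all rows played at times $s_k\le t<u_{k+1}$ are at most $c$, and one of them is $c^-$. If $b_{cj_{u_{k+1}}}\le b_{cj_{s_k}}$, then (10) and SOC give $b_{ij_{u_{k+1}}}<b_{ij_{s_k}}$ for all $i<c$. This again contradicts (2). Therefore

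$$b_{cj_{s_k}}<b_{cj_{u_{k+1}}}.$$

We have found an infinite, strictly increasing sequence of entries in row $c$ of $B$, a contradiction. □

Lemmas 3 and 6 together prove the main theorem.

**Theorem 1** *Let $(A,B)$ have strict ordinal complementarities, and suppose that at least one player has no triple ties. Then every FP process satisfies*

$$\operatorname{dist}(f(t),E)=O(1/t).$$

*In particular, the game has the fictitious play property.*

**Corollary 1** *Suppose that at least one player has diminishing marginal returns. Then the conclusion of Theorem 1 holds*

*(i) if the game is nondegenerate and has ordinal complementarities, and*

*(ii) if the game has strategic complementarities, whether or not it is degenerate.*

Part (i) contains Berger's theorem. To see the scope of part (ii), start from a game with SC in which player 1 has DMR, and subtract an arbitrary cost $\gamma_j$ from player 2's payoff in each column $j$. This preserves SC, so fixed costs or economies of scale on her side cannot destroy convergence.

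The order $1/t$ is exact already in the $2\times2$ game in which $A$ and $B$ are identity matrices. Starting from $\mathbf x(1)=\mathbf y(1)=(2/3,1/3)^\top$, play is always $(1,1)$, and $x_2(t)=y_2(t)=1/(3t)$.

A similar comparison of distant times works when a potential takes the place of complementarities.

**Lemma 7** *If the game is nondegenerate and has a generalized ordinal potential $\Phi$, and player 1 has no triple ties, then $|I|\le2$ for every FP process.*

*Proof* Suppose that $|I|\ge3$. Choose $s_1$ with $i_{s_1}\ne i_{s_1+1}$, so large that Lemma 5 applies from then on. Given $s_k$, put $R_k=\{i_{s_k},i_{s_k+1}\}$, and let $s_{k+1}$ be the first $t>s_k$ with $i_{t+1}\notin R_k$. Such a time exists because $|I|\ge3$. Each $R_k$ is a pair of neighbors, and it contains all rows played at times $s_k\le t\le s_{k+1}$.

Let $(c,j)$ be played at $s_k$ and $(c',j')$ at $s_{k+1}$. By (3) and nondegeneracy, $c$ is strictly the worse row of $R_k$ against $j$. The row $i_{s_{k+1}+1}$ is a neighbor of $c'$ outside $R_k$, and by (3) it is at least as good as $c'$ against $j'$. By Lemma 4(i), $c'$ is thus strictly the better row of $R_k$ against $j'$. In particular, $(c,j)\ne(c',j')$.

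By (2), some $r\in R_k$ satisfies $b_{rj'}\ge b_{rj}$. By nondegeneracy, each step of

$$(c,j)\to(r,j)\to(r,j')\to(c',j')$$

either changes nothing or is a strictly profitable unilateral deviation. At least one step changes something. So $\Phi(i_{s_k},j_{s_k})$ is strictly increasing in $k$, which is impossible in a finite game. □

**Theorem 2** *Let $(A,B)$ be a nondegenerate game with a generalized ordinal potential. Suppose that at least one player has no triple ties, for example because that player has diminishing marginal returns. Then every FP process satisfies $\operatorname{dist}(f(t),E)=O(1/t)$.*

*Proof* By Lemmas 7 and 3, it suffices to consider $I=\{1,2\}$ and to find a numbering of $J$ under which the subgame on $I\times J$ has SOC.

Number $J$ so that $b_{1j}$ is strictly decreasing. Player 2's part of SOC then holds vacuously. Moreover, $b_{2j}$ is strictly increasing on $J$. Otherwise one recurrent column would be strictly worse than another against both recurrent rows, which is impossible by (1).

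If player 1's part of SOC failed, nondegeneracy would give $j<j'$ in $J$ with $a_{2j}>a_{1j}$ and $a_{2j'}<a_{1j'}$. Then

$$(1,j)\to(2,j)\to(2,j')\to(1,j')\to(1,j)$$

would be a cycle of strictly profitable unilateral deviations. The potential excludes such a cycle. □

## 5 A Game with Ordinal Complementarities That Lacks the FPP

Theorem 1 covers all games with SOC in which one player has two strategies. We now show that its assumption on best responses is needed as soon as both players have three.

**Theorem 3** *The game*

$$A=\begin{pmatrix}13&-2&-3\\0&0&0\\-7&-12&7\end{pmatrix},\qquad B=\begin{pmatrix}2&1&0\\4&-3&0\\-4&-1&0\end{pmatrix}$$

*is nondegenerate, has ordinal complementarities, and has a generalized ordinal potential. It does not have the fictitious play property.*

*Proof* Subtracting a lower from a higher row of $A$ gives $(-13,2,3)$, $(-7,-12,7)$ or $(-20,-10,10)$. Doing the same with the columns of $B$ gives $(-1,-7,3)$, $(-1,3,1)$ or $(-2,-4,4)$. No entry is zero, and each vector changes sign once, from negative to positive. So the game is nondegenerate and has OC. The matrix

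$$\Phi=\begin{pmatrix}6&2&0\\5&3&4\\0&1&5\end{pmatrix}$$

orders each column as $A$ does and each row as $B$ does. Hence it is a generalized ordinal potential.

Since $U_2=V_3=0$ throughout, we describe a process by its *state* $(U_1,U_3;V_1,V_2)$. Write $ij$ for the pair $(i,j)$. This pair may be played at a state exactly when $i$ maximizes $(U_1,0,U_3)$ and $j$ maximizes $(V_1,V_2,0)$. Playing it adds $(a_{1j},a_{3j};b_{i1},b_{i2})$ to the state.

*A doubling cycle.* Let $K$ be a positive integer. The following table leads from $(0,0;0,-13K)$ to $(0,0;0,-26K)$. In each phase, the listed block of moves is repeated the stated number of times. The index $k$ counts the repetitions already completed in that phase.

| Phase | Repetitions | Move | State before the move |
|---|---|---|---|
| 1 | $13K$ | 31 | $(7k,\ 7k;\ 0,\ k-13K)$ |
| | | 13 | $(7k+13,\ 7k-7;\ -4,\ k-13K-1)$ |
| | | 13 | $(7k+10,\ 7k;\ -2,\ k-13K)$ |
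| 2 | $17K$ | 32 | $(91K-5k,\ 91K-5k;\ -2k,\ 0)$ |
| | | 13 | $(91K-5k-2,\ 91K-5k-12;\ -2k-4,\ -1)$ |
| 3 | $3K$ | 12 | $(6K-2k,\ 6K-12k;\ 2k-34K,\ k)$ |
| 4 | $K$ | 22 | $(-2k,\ -30K-12k;\ 4k-28K,\ 3K-3k)$ |
| 5 | $6K$ | 23 | $(-2K-3k,\ 7k-42K;\ 4k-24K,\ -3k)$ |
| 6 | $2K$ | 23 | $(10k-20K,\ 0;\ 0,\ -18K-4k)$ |
| | | 31 | $(10k-20K-3,\ 7;\ 4,\ -18K-4k-3)$ |

In every line, the move is a pair of best responses at the displayed state, for all $k\ge0$ smaller than the number of repetitions. Each phase ends in the first state of the next, and phase 6 ends in $(0,0;0,-26K)$. The cycle takes $87K$ rounds, and column 2 is played in $21K$ of them.

*Entering the cycle.* Take $\mathbf x(1)=\mathbf e_3$ and $\mathbf y(1)=\frac1{29}(10,14,5)^\top$. The initial state is then $(3,-7;-4,-1)$. The next table is read in the same way as the first.

| Repetitions | Move | State before the move |
|---|---|---|
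| 1 | 13 | $(3,-7;\ -4,-1)$ |
| | 13 | $(0,0;\ -2,0)$ |
| | 32 | $(-3,7;\ 0,1)$ |
| | 23 | $(-5,-5;\ -4,0)$ |
| | 31 | $(-8,2;\ 0,-3)$ |
| | 13 | $(5,-5;\ -4,-4)$ |
| 3 | 13 | $(7k+2,\ 7k+2;\ -2,\ k-3)$ |
| | 31 | $(7k-1,\ 7k+9;\ 0,\ k-2)$ |
| | 13 | $(7k+12,\ 7k+2;\ -4,\ k-3)$ |
| 5 | 32 | $(23-5k,\ 23-5k;\ -2k-2,\ 0)$ |
| | 13 | $(21-5k,\ 11-5k;\ -2k-6,\ -1)$ |
| 1 | 22 | $(-2,-2;\ -12,0)$ |
| | 23 | $(-4,-14;\ -8,-3)$ |
| | 23 | $(-7,-7;\ -4,-6)$ |
| | 23 | $(-10,0;\ 0,-9)$ |
| | 31 | $(-13,7;\ 4,-12)$ |

These 30 moves are all pairs of best responses, and they lead to the state $(0,0;0,-13)$ at time 31.

*Nonconvergence.* From there, run the cycle with $K=1,2,4,\dots$ in succession. This defines an FP process in which the cycle with parameter $K$ starts at time $t_K=31+87(K-1)$. Against $\mathbf x(t_K)$, column 3 earns $0$, while column 2 earns

$$-\frac{13K}{t_K}\longrightarrow-\frac{13}{87}.$$

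On the other hand,

$$y_2(t_K)=\frac{21(K-1)+O(1)}{t_K}\longrightarrow\frac7{29}.$$

At every limit point of $f(t_K)$, player 2 thus puts positive weight on a column that is not a best response. No such point is a Nash equilibrium. □

The example relies on simultaneous switches, which occur throughout phases 1, 2 and 6. A simultaneous switch need not raise $\Phi$. This is why the argument for alternating updating in Berger (2007a) does not apply here.

## 6 Discussion

Under strict ordinal complementarities, diminishing returns for one player confine that player to at most two strategies in the long run. The beliefs of both players then approach the equilibrium set at rate $1/t$.

Theorems 1 and 3 determine exactly which bounds on the number of best responses guarantee convergence. Consider the class of games with SOC in which players 1 and 2 never have more than $k_1$ and $k_2$ pure best responses, respectively. All games in this class have the FPP if and only if $\min(k_1,k_2)\le2$. By Theorems 2 and 3, the same holds for nondegenerate generalized ordinal potential games. Nor can SOC be weakened to OC in Theorem 1, as the degenerate $2\times2$ example of Monderer and Sela (1996) shows.

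The process in Theorem 3 uses a mixed initial belief and particular choices at ties, both of which Definition 1 permits. We do not claim that this game fails to converge under a fixed tie-breaking rule or from generic initial beliefs. Also, its complementarities are only ordinal. The example therefore does not decide what happens under strictly increasing differences when both players have triple ties.
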